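\documentclass[a4paper,10pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{definition}[theorem]{\sc Definition}
\newtheorem{corollary}[theorem]{\sc Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\it Remark}}
\newtheorem{example}[theorem]{{\it Example}}

\newcommand{\X}{\mathsf X}
\newcommand{\Y}{\mathsf Y}
\newcommand{\T}{\mathcal T}
\newcommand{\CC}{\mathscr C}
\newcommand{\PP}{\mathscr P}
\newcommand{\Lb}{\mathscr L_b}
\newcommand{\E}{\mathbb E}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{A converse to the Smallwood--Sondik theorem on the Kantorovich--Wasserstein space, with applications to nonlinear filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

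\begin{document}
\maketitle

\begin{abstract}
The Bellman operator of a partially observable Markov decision process (POMDP) maps convex functions of the belief to convex functions. We ask which other decision processes on the space of beliefs have this property. On a finite state space there are such processes. We show that on a Polish space without isolated points there are none: every continuous controlled belief martingale that preserves convexity has the Bellman operator of a POMDP, however its rewards and transitions depend on the belief. Without controls, the process is Bayesian updating by one fixed experiment. Both results extend to a moving hidden state when its transition laws are locally singular. For a random walk in $\mathbb R^n$, they hold if and only if the step distribution is singular with respect to Lebesgue measure.
\end{abstract}

\section{Introduction}

Convexity of the value function \citep{astrom,ss} underlies the main algorithms for POMDPs, on finite as well as on continuous state spaces \citep{porta}. For a Polish state space $(\X,d)$, \citet{loss} show that convex lower semicontinuous functions on the Wasserstein-1 space $(\PP_1(\X),W_1)$ are suprema of integrals of Lipschitz functions. They combine this with the fact that the Bellman operator preserves convexity (their Lemma 4.13) to replace value iteration by an iteration of sets of Lipschitz functions. Their scheme makes sense for any decision process on $\PP_1(\X)$ whose Bellman operator preserves convexity and semicontinuity. In this paper we ask how much larger this class is than the class of POMDPs.

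Let $\Lb$ be the space of bounded Lipschitz functions on $\X$, and write $\ell_f(\mu):=\int f\,d\mu$. For a nonempty finite set $J$ and $f=(f_j)\in\Lb^J$, put
\[
[f]:=\max_{j\in J}\ell_{f_j}.
\]
These piecewise linear convex functions form a cone $\CC$. Fix $\alpha>0$ and a finite family $(P_u)_{u\in\mathsf U}$ of weakly continuous stochastic kernels on $\X$, which describe the possible motions of the hidden state. A general decision process on beliefs has the Bellman operator
\begin{equation}\label{eq:mdp}
\T\phi(\mu)=\sup_{b}\Big\{c(\mu,b)+\alpha\int\phi(\nu)\,\tau(d\nu|\mu,b)\Big\},
\end{equation}
where the law $\tau(\cdot|\mu,b)$ of the next belief has its barycenter in the convex hull of the measures $\mu P_u$. Otherwise, $c$ and $\tau$ may depend on $\mu$ arbitrarily. With $P^*e:=\max_u P_ue$, such an operator satisfies, for $\phi,\psi\in\CC$, $t\in[0,1]$ and $e\in\Lb$,
\begin{itemize}
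\item[(T1)] $\T\phi\le\T\psi$ whenever $\phi\le\psi$;
\item[(T2)] $\T(t\phi+(1-t)\psi)\le t\,\T\phi+(1-t)\,\T\psi$;
\item[(T3)] $\T(\phi+\ell_e)\le\T\phi+\alpha\ell_{P^*e}$.
\end{itemize}

In a POMDP, the data are attached to states and do not depend on the belief. A \emph{channel} with outputs in a Borel space $\Y$ is a Borel map $x\mapsto\kappa_x\in\PP(\X\times\Y)$ such that the first marginal of $\kappa_x$ lies in the convex hull of the measures $P_u(\cdot|x)$. It gives the joint law of the next state and the observation. If $(X',Y)$ has law $\int\kappa_x\,\mu(dx)$, we call $\mathrm{law}(X'|Y)$ the \emph{posterior}, and we set
\[
B_\kappa\phi(\mu):=\E\,\phi\big(\mathrm{law}(X'|Y)\big).
\]
We say that $\T$ is a \emph{POMDP operator} if there are channels $\kappa^a$ and Borel functions $r_a:\X\to\mathbb R$, each of at most linear growth, such that
\begin{equation}\label{eq:pomdp}
\T\phi(\mu)=\sup_{a\in\mathsf A}\Big\{\int r_a\,d\mu+\alpha B_{\kappa^a}\phi(\mu)\Big\},\qquad\forall\phi\in\CC,\ \mu\in\PP_1(\X).
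\end{equation}

On a finite state space, preservation of convexity does not imply \eqref{eq:pomdp}.

\begin{example}\label{ex:two}
Let the hidden state be static, with values in $\{0,1\}$, and let $p$ be the probability of $1$. If $p\le\frac12$, the belief stays at $p$. If $p>\frac12$, it jumps to $\frac12$ or $1$, with mean $p$. The corresponding operator replaces the graph of $\phi$ over $[\frac12,1]$ by its chord, so it preserves convexity and continuity. It is not a POMDP operator, because an experiment that is uninformative at $p=\frac12$ is uninformative at every prior.
\end{example}

It turns out that no such example exists on $[0,1]$. The relevant property of the dynamics is the following.

\begin{definition}
A weakly continuous stochastic kernel $P$ on $\X$ is \emph{scattering} if, for every finite measure $\lambda$, the set $\{x: P(\cdot|x)\perp\lambda\}$ is dense in $\X$.
\end{definition}

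The static kernel $P(\cdot|x)=\delta_x$ is scattering exactly when $\X$ has no isolated points. Our main result is a characterization of POMDP operators.

\begin{theorem}\label{th:main}
Suppose that each $P_u$ is scattering, and let $\T$ map $\CC$ into the real continuous functions on $(\PP_1(\X),W_1)$. Then $\T$ is a POMDP operator if and only if it satisfies {\rm(T1)--(T3)} and
\begin{itemize}
\item[\rm(T4)] $\T\phi$ is convex for every $\phi\in\CC$.
\end{itemize}
In that case \eqref{eq:pomdp} holds with countably many actions, each having finitely many observations.
\end{theorem}

When there are no controls, a single channel suffices.

\begin{theorem}\label{th:filter}
Let $P$ be scattering. For $\mu\in\PP_1(\X)$, let $\tau_\mu$ be a probability measure on $\PP(\X)$ with barycenter $\mu P$. Assume that $\mu\mapsto\int\phi\,d\tau_\mu$ is $W_1$-continuous for every $\phi\in\CC$. Then the following are equivalent:
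\begin{enumerate}[\rm(i)]
\item $\mu\mapsto\int\phi\,d\tau_\mu$ is convex for every $\phi\in\CC$;
\item there is one channel $\kappa$, with first marginal $P$, such that $\tau_\mu$ is the law of its posterior for every prior $\mu\in\PP_1(\X)$.
\end{enumerate}
\end{theorem}

Thus, on a space without isolated points, a Feller martingale kernel on beliefs preserves convexity only if it is Bayes' rule for a fixed observation kernel $Q(dy|x)$. The scattering hypothesis is also necessary in the following classes of models.

\begin{theorem}\label{th:sharp}
Let the family $(P_u)$ consist of one weakly continuous kernel $P$, which is not identically equal to one Dirac measure. In each case below, the conclusions of Theorems \ref{th:main} and \ref{th:filter} both hold if the stated condition is satisfied, and both fail otherwise.
\begin{enumerate}[\rm(a)]
\item The state is static. The condition is that $\X$ has no isolated points.
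\item Every $P(\cdot|x)$ is purely atomic. The condition is that $\inf_{x\in O}P(\{z\}|x)=0$ for every $z\in\X$ and every nonempty open set $O$.
\item $\X=\mathbb R^n$ and $P(\cdot|x)$ is the law of $b(x)+\xi$, where $b$ is continuous and maps nonempty open sets to sets of positive Lebesgue measure. The condition is that the law of $\xi$ is singular with respect to Lebesgue measure.
\end{enumerate}
\end{theorem}

For instance, for a linear Gaussian system $x'=Ax+\xi$ with $A$ invertible, convexity characterizes filters exactly when the covariance of $\xi$ is degenerate.

The closest earlier results concern the case in which only the \emph{reward} depends on the belief. \citet{araya} observed that convex belief rewards keep the value function convex, and \citet{satsangi} showed that piecewise linear ones can be converted into ordinary rewards by adding actions. The duality of \citet{loss} permits the same conversion on Polish spaces. In all of these works the observation kernels are given. In Theorem \ref{th:main} they have to be constructed, and Example \ref{ex:two} shows that this step has no finite-state counterpart. We are not aware of an earlier converse of this kind. Work related to Theorem \ref{th:filter} is discussed in Section \ref{sec:related}.

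The proof replaces each atom of a belief by many nearby atoms whose successors can be told apart, and distributes decision problems among them at random. This device is modelled on the classical oscillation argument showing that weakly lower semicontinuous integral functionals have convex integrands. It yields an inequality from which a channel is obtained by separation, as in the comparison theorems of \citet{blackwell} and \citet{strassen}.

\paragraph{Preliminaries} The set $\PP(\X)$ of Borel probability measures carries the weak topology, and $\PP_1(\X)$ carries the metric $W_1$. We write $\mathscr M$ for the cone of finitely supported nonnegative measures, and $|m|$ for total mass. For a proper convex lower semicontinuous function $\psi$ on $\PP_1(\X)$, the \emph{acceptance set} $\bar{\mathcal N}_\psi$ consists of the Lipschitz functions $h$ with $\ell_h\le\psi$. By \citet[Corollary 1.4]{loss},
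\begin{equation}\label{eq:fm}
\psi=\sup\{\ell_h: h\in\bar{\mathcal N}_\psi\}.
\end{equation}
Since $\PP_1(\X)$ is separable and each $\ell_h$ is continuous, a countable subfamily has the same supremum.

\section{A representation of convexity preserving operators}

Dividing $\T$ by $\alpha$, we assume from now on that $\alpha=1$.

\subsection{Channels}

We write $\pair{\kappa_x}{g}:=\int g\,d\kappa_x$, and regard $g\in\Lb^J$ as a function on $\X\times J$. For a Borel decision rule $\pi:\Y\to J$, let $g_\pi(x',y):=g_{\pi(y)}(x')$. Then
\begin{equation}\label{eq:rules}
B_\kappa[g](\mu)=\E\max_j\E[g_j(X')|Y]=\max_\pi\int\pair{\kappa_x}{g_\pi}\,\mu(dx).
\end{equation}
The right side is a maximum of linear functions of $\mu$. Moreover, $B_\kappa$ is positive and linear, and $B_\kappa\ell_e\le\ell_{P^*e}$. Hence every POMDP operator satisfies (T1)--(T4), which is the known half of Theorem \ref{th:main}.

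\begin{remark}
A channel allows the observation to depend on both $x$ and $x'$, whereas in \citet{loss} it depends only on $x'$. For a static state there is no difference. In general the larger class is needed. Take $x'=x\pm1$ on $\mathbb R$, with equal probabilities, and observe $y=x$. This says nothing about $x'$ under any Dirac prior. A kernel $Q(dy|x')$ with that property is $2$-periodic, so it also says nothing under $\frac12(\delta_0+\delta_2)$, where $y=x$ is informative.
\end{remark}

Let $\Y$ be a compact metric space. Denote by $K_\Y(x)$ the convex set of probability measures on $\X\times\Y$ whose first marginal lies in the convex hull of the $P_u(\cdot|x)$. Weak continuity of the $P_u$ and Prokhorov's theorem give
\begin{equation}\label{eq:compact}
x_n\to x,\ \ k_n\in K_\Y(x_n)\quad\Longrightarrow\quad\text{a subsequence of $(k_n)$ converges to a point of }K_\Y(x).
\end{equation}
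In particular, $\mathfrak K_\Y:=\prod_{x\in\X}K_\Y(x)$ is compact and convex. Its elements are channels except that they need not be measurable. The next two lemmas, proved in the Appendix, allow us to find such elements and to make them measurable. The first is a case of a theorem of \citet{fan}.

\begin{lemma}\label{lm:fan}
Consider a family of continuous affine functions on a compact convex set. If every finite nonnegative combination of them is nonpositive at some point, then all of them are nonpositive at a common point.
\end{lemma}

\begin{lemma}\label{lm:borel}
For every $\kappa\in\mathfrak K_\Y$ there is a channel $\hat\kappa$ with the following property. Let $g\in C_b(\X\times\Y)$, let $h$ be Lipschitz, and let $\psi$ be continuous on $\PP_1(\X)$. If
\[
\int\big(h(x)+\pair{\kappa_x}{g}\big)\,\mu(dx)\le\psi(\mu)
\]
for all finitely supported $\mu\in\PP(\X)$, then $\hat\kappa$ satisfies the same inequality for all $\mu\in\PP_1(\X)$.
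\end{lemma}

\subsection{Scattering kernels}

\begin{lemma}\label{lm:split}
Suppose that each $P_u$ is scattering. Let $(x_s)$ be a finite family of points, not necessarily distinct, and let $\epsilon\in(0,1)$. Then there are points $z_s$ and nonnegative functions $\chi_s\in\Lb$ such that
\[
d(z_s,x_s)<\epsilon,\qquad\sum_s\chi_s=1,\qquad P^*(1-\chi_s)(z_s)\le\epsilon .
\]
\end{lemma}

\begin{proof}
For a finite measure $\lambda$, the function
\[
x\mapsto\inf\Big\{P_u\chi(x)+\int(1-\chi)\,d\lambda\ :\ \chi\in C(\X,[0,1])\Big\}
\]
is nonnegative and upper semicontinuous. It vanishes exactly when $P_u(\cdot|x)\perp\lambda$, so its zero set is a dense $G_\delta$. Put $\bar P:=\sum_uP_u$. By Baire's theorem, $\{x:\bar P(\cdot|x)\perp\lambda\}$ is dense.

We can therefore choose the $z_s$ one after another, with $d(z_s,x_s)<\epsilon$, so that the measures $\bar P(\cdot|z_s)$ are mutually singular. By inner regularity there are disjoint compact sets $C_s$ with $\bar P(\X\setminus C_s|z_s)\le\epsilon$. These sets are at positive distance from each other, so there is a Lipschitz partition of unity with $\chi_s=1$ on $C_s$.
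\end{proof}

\subsection{An inequality on finitely supported measures}

For the rest of this section, each $P_u$ is scattering, $\T$ satisfies (T1)--(T4), and each $\T\phi$ is continuous. For $g\in\Lb^J$ and $m\in\mathscr M$, define
\[
V(g,m):=|m|\,\T[g](m/|m|),\qquad V(g,0):=0 .
\]
We shall use three properties of $V$.
\begin{itemize}
\item[(V1)] $V(g,\cdot)$ is positively homogeneous and subadditive. This is (T4).
\item[(V2)] $V(\cdot,m)$ is convex. This follows from (T1), (T2) and $[tg+(1-t)g']\le t[g]+(1-t)[g']$.
\item[(V3)] If $e\in\Lb$ and $g_j\le g'_j+e$ for all $j$, then $V(g,m)\le V(g',m)+\int P^*e\,dm$. This follows from (T1) and (T3).
\end{itemize}
In the same way, (T1) and (T3) alone imply
\begin{equation}\label{eq:L1}
\big|\T[g](\mu)-\T[g'](\mu)\big|\le\sum_u\int\max_j|g_j-g_j'|\,d(\mu P_u),\qquad\forall\mu\in\PP_1(\X).
\end{equation}

Properties (V1) and (V2) concern one variable at a time. The following lemma, which is the main step, lets both variables change together.

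\begin{lemma}\label{lm:key}
Let $f\in\Lb^J$ and $h\in\bar{\mathcal N}_{\T[f]}$. For any $g^1,\dots,g^k\in\Lb^J$ and $m_1,\dots,m_k\in\mathscr M$, there is $\kappa\in\mathfrak K_J$ such that
\begin{equation}\label{eq:key}
\sum_{i=1}^k\int\big(h(x)+\pair{\kappa_x}{g^i-f}\big)\,m_i(dx)\le\sum_{i=1}^kV(g^i,m_i).
\end{equation}
\end{lemma}

\begin{proof}
Step 1. Let $m:=\sum_im_i$, which we may assume to be nonzero, and let $S$ be its support. For $x\in S$, set
\[
\theta_i(x):=\frac{m_i(\{x\})}{m(\{x\})},\qquad
\bar g^x:=\sum_i\theta_i(x)g^i\in\Lb^J,\qquad
e_x:=\max_j\,(f_j-\bar g^x_j)\in\Lb .
\]
Let $j_x(x')$ be the first index attaining the maximum in $e_x(x')$. Choose $u$ with $P_ue_x(x)=P^*e_x(x)$, and let $\kappa_x$ be the image of $P_u(\cdot|x)$ under $x'\mapsto(x',j_x(x'))$. Outside $S$, choose $\kappa_x\in K_J(x)$ arbitrarily. For $x\in S$ we have $\pair{\kappa_x}{\bar g^x-f}=-P^*e_x(x)$, so \eqref{eq:key} becomes
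\begin{equation}\label{eq:goal}
\int h\,dm\le\sum_iV(g^i,m_i)+\sum_{x\in S}m(\{x\})P^*e_x(x).
\end{equation}

Step 2. Fix $N\in\mathbb N$ and $\epsilon\in(0,1)$. Apply Lemma \ref{lm:split} to the family indexed by $s=(x,n)\in S\times\{1,\dots,N\}$, with $x_s=x$. Let $\omega=(\omega_s)$ be independent random labels, where $\omega_s=i$ with probability $\theta_i(x_s)$. Define
\[
\tilde m_i^\omega:=\sum_{s:\,\omega_s=i}\frac{m(\{x_s\})}{N}\,\delta_{z_s},\qquad
\tilde m:=\sum_i\tilde m_i^\omega,\qquad
g^\omega:=\sum_s\chi_s\,g^{\omega_s},\qquad
e:=\sum_s\chi_s\,e_{x_s}.
\]
The measure $\tilde m$ does not depend on $\omega$. Since $\E g^\omega=\sum_s\chi_s\bar g^{x_s}$, we have $f_j\le\E g_j^\omega+e$ for all $j$. The choice of $h$, followed by (V3), (V2) and (V1), gives
\begin{equation}\label{eq:chain}
\int h\,d\tilde m\le V(f,\tilde m)\le\E\,V(g^\omega,\tilde m)+\int P^*e\,d\tilde m
\le\E\sum_iV(g^\omega,\tilde m^\omega_i)+\int P^*e\,d\tilde m .
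\end{equation}

Step 3. Let $C$ be twice the largest supremum norm of the functions $g^i_j$ and $e_x$. Then $g_j^\omega\le g^i_j+C\sum_{s:\,\omega_s\ne i}\chi_s$. If $\omega_{s'}=i$, the last sum is at most $1-\chi_{s'}$. Hence (V3) and Lemma \ref{lm:split} yield
\[
V(g^\omega,\tilde m_i^\omega)\le V(g^i,\tilde m_i^\omega)+C\epsilon\,|\tilde m_i^\omega| .
\]
Similarly, $e\le e_{x_s}+C(1-\chi_s)$, so $P^*e(z_s)\le P^*e_{x_s}(z_s)+C\epsilon$.

Insert these estimates in \eqref{eq:chain} and let $\epsilon\to0$, keeping $N$ fixed. The random vector $\omega$ takes finitely many values, and its law does not depend on $\epsilon$. The functions $h$, $P^*e_x$ and $\T[g^i]$ are continuous. We obtain
\[
\int h\,dm\le\E\sum_iV(g^i,m_i^\omega)+\sum_{x\in S}m(\{x\})P^*e_x(x),
\]
where $m_i^\omega$ gives the point $x\in S$ the mass $m(\{x\})\,\#\{n:\omega_{(x,n)}=i\}/N$.

Finally, let $N\to\infty$. By the law of large numbers, $m_i^\omega\to m_i$ in probability. Since $V(g^i,\cdot)$ is bounded and continuous on the finite-dimensional compact set $\{m':0\le m'\le m\}$, inequality \eqref{eq:goal} follows.
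\end{proof}

\subsection{A back-up formula on the Wasserstein-1 space}

\begin{proposition}\label{prop:backup}
Let $f\in\Lb^J$ and $h\in\bar{\mathcal N}_{\T[f]}$. There are a channel $\kappa$ with outputs in $J$ and a Borel function $r$ of at most linear growth such that
\[
h(x)=r(x)+\pair{\kappa_x}{f}\quad\forall x\in\X,\qquad\text{and}\qquad
\ell_r+B_\kappa\phi\le\T\phi\quad\forall\phi\in\CC .
\]
\end{proposition}

In other words, every element of the acceptance set arises from $f$ by a Smallwood--Sondik back-up, using an action that never outperforms $\T$.

\begin{proof}
For $g\in\Lb^J$ and $m\in\mathscr M$, consider the continuous affine function
\[
\kappa\mapsto\int\big(h(x)+\pair{\kappa_x}{g-f}\big)\,m(dx)-V(g,m)
\]
on $\mathfrak K_J$. Nonnegative coefficients can be absorbed in $m$, so Lemma \ref{lm:key} verifies the hypothesis of Lemma \ref{lm:fan}. Thus all these functions are nonpositive at a common point. Apply Lemma \ref{lm:borel} to this point, call the resulting channel $\kappa$, and set $r(x):=h(x)-\pair{\kappa_x}{f}$. Then
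\begin{equation}\label{eq:admissible}
\int\big(r(x)+\pair{\kappa_x}{g}\big)\,\mu(dx)\le\T[g](\mu),\qquad\forall g\in\Lb^J,\ \mu\in\PP_1(\X).
\end{equation}
Now let $\phi=[g]$, where $g\in\Lb^I$ and $I$ is any finite set. For each rule $\pi:J\to I$ we have $g_\pi\in\Lb^J$ and $[g_\pi]\le\phi$. The claim follows from \eqref{eq:admissible} for $g_\pi$, together with (T1) and \eqref{eq:rules}.
\end{proof}

\subsection{Proof of the representation theorem}

Fix a countable set $\mathscr F\subset\Lb$ that is dense in $L^1(\lambda)$ for every finite measure $\lambda$. One can take the rational span of $1$ and the functions $\min\{1,n\,d(\cdot,\X\setminus O)\}$, where $n\in\mathbb N$ and $O\neq\X$ is a finite union of sets from a countable base. By the countable form of \eqref{eq:fm}, there is a sequence of pairs $f^l\in\mathscr F^{J_l}$, $h^l\in\bar{\mathcal N}_{\T[f^l]}$, such that
\begin{equation}\label{eq:enum}
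\T[f]=\sup\{\ell_{h^l}: f^l=f\}\qquad\text{for every finite tuple $f$ from $\mathscr F$.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
Necessity was shown after \eqref{eq:rules}. For sufficiency, let $(\kappa^l,r_l)$ be given by Proposition \ref{prop:backup} for the pair $(f^l,h^l)$, and define
\[
\T'\phi:=\sup_l\,\big(\ell_{r_l}+B_{\kappa^l}\phi\big).
\]
Then $\T'\le\T$. The identity rule in \eqref{eq:rules} shows that $\T'[f^l]\ge\ell_{h^l}$. By \eqref{eq:enum}, $\T'[f]=\T[f]$ for every tuple from $\mathscr F$. Both operators satisfy \eqref{eq:L1}, so they agree on $\CC$.
\end{proof}

Under a moment condition, the resulting POMDP reproduces the whole value iteration.

\begin{corollary}
Suppose in addition that $\T$ has the form \eqref{eq:mdp}, and that each map $\mu\mapsto\mu P_u$ sends $\PP_1(\X)$ continuously into itself. Then \eqref{eq:pomdp} holds for every convex lower semicontinuous $\phi:\PP_1(\X)\to(-\infty,\infty]$, and $\T\phi$ is again such a function. In particular, the two value iterations started at $\phi$ coincide at all steps.
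\end{corollary}

\begin{proof}
Let $f$ be a finite tuple of Lipschitz functions, and let $f^{(n)}$ be its truncation at $\pm n$. In both \eqref{eq:mdp} and \eqref{eq:pomdp}, the mean of the next belief is at most $\sum_u\mu P_u$. Hence \eqref{eq:L1} holds for both operators with the pair $f,f^{(n)}$. Its right side is continuous in $\mu$ and decreases to zero. Thus the operators agree at $[f]$, and their common value is continuous and convex.

By \eqref{eq:fm}, a general $\phi$ is an increasing limit of such functions $[f]$; for $\phi\equiv\infty$, use constants. By monotone convergence, both operators commute with these limits.
\end{proof}

\section{Nonlinear filters}

\subsection{Outline and related literature}\label{sec:related}

For a static state and \emph{one} prior, every law on beliefs with the correct barycenter is generated by an experiment \citep{blackwell,kg}. In the same spirit, \citet{ce} realize martingale diffusions on $[0,1]$ as posterior processes of binary experiments. Theorem \ref{th:filter} asks for one experiment that works at \emph{all} priors. The importance of this distinction for information costs is the subject of \citet{dmr}. Other characterizations of Bayes' rule, such as those of \citet{whitmeyer} and \citet{yy}, take the experiments as given and vary the updating rule. \citet{bw} prove the forward implication, from Bayesian updating to preservation of convexity, for scalar posterior statistics in exponential families.

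That preservation of convexity can be restrictive in several dimensions was shown for diffusions by \citet{jt}. Within a large class of price models, \citet{ejt} use it to single out geometric Brownian motion. These are the closest rigidity results known to us. They concern finite-dimensional diffusions, whereas the kernels here are arbitrary and the state space must be infinite.

Proposition \ref{prop:backup} provides a separate channel for each decision problem. We use the additivity of $\T\phi(\mu):=\int\phi\,d\tau_\mu$ to solve countably many problems with one channel.

\subsection{Merging decision problems}

Assume the hypotheses of Theorem \ref{th:filter} and its condition (i). Then $\T$ satisfies (T1)--(T4), and it is additive and positively homogeneous. Taking $g=0$ in \eqref{eq:admissible} gives $r\le0$. Replacing $g$ by $tg$ and letting $t\to\infty$ removes $r$ from the inequality. So for each $f\in\Lb^J$ and $h\in\bar{\mathcal N}_{\T[f]}$, there is a channel with outputs in $J$ such that
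\begin{equation}\label{eq:free}
\pair{\kappa_x}{f}\ge h(x)\quad\forall x\in\X,\qquad
\int\pair{\kappa_x}{g}\,m(dx)\le V(g,m)\quad\forall g\in\Lb^J,\ m\in\mathscr M .
\end{equation}

Let $(f^l,h^l)$ be as in \eqref{eq:enum}, and let $\kappa^l$ satisfy \eqref{eq:free} for this pair. Set $\Y:=\prod_{l\ge1}J_l$ and $\Y_L:=\prod_{l\le L}J_l$. Functions on $\X\times J_l$ or $\X\times\Y_L$ are regarded as functions on $\X\times\Y$ through the coordinate projections. We also embed $\Y_L$ in $\Y$ by fixing the remaining coordinates.

\begin{lemma}\label{lm:merge}
For every nonempty finite $S\subset\X$ and every $L$, there is $\kappa\in\mathfrak K_\Y$ such that
\begin{enumerate}[\rm(a)]
\item $\int\pair{\kappa_x}{g}\,m(dx)\le V(g,m)$ for all $g\in\Lb^{\Y_L}$ and all $m\in\mathscr M$ carried by $S$;
\item $\pair{\kappa_x}{f^l}\ge h^l(x)$ for all $x\in S$ and $l\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
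The elements satisfying (a) form a compact convex set. By Lemma \ref{lm:fan}, it suffices to show that, for any numbers $a_l(x)\ge0$, this set contains an element with
\begin{equation}\label{eq:weights}
\sum_{x\in S}\sum_{l\le L}a_l(x)\big(\pair{\kappa_x}{f^l}-h^l(x)\big)\ge0 .
\end{equation}
Apply Lemma \ref{lm:split} to the points of $S$, obtaining $z_x$ and $\chi_x$. Define
\[
\tilde m:=\sum_{x\in S}\delta_{z_x},\qquad A_l:=\sum_{x\in S}a_l(x)\chi_x,\qquad
F_y:=\sum_{l\le L}A_lf^l_{y_l}\quad(y\in\Y_L).
\]
For every probability measure $k$ with first marginal $P(\cdot|z_x)$, we have
\begin{equation}\label{eq:local}
\pair{k}{A_lf^l}=a_l(x)\pair{k}{f^l}+O(\epsilon),
\end{equation}
with a constant that depends only on the numbers $a_l(\cdot)$ and on $f^l$.

The coordinates of $y$ can be optimized separately, so $[F]=\sum_l[A_lf^l]$. Additivity of $\T$, together with \eqref{eq:free} and \eqref{eq:local}, gives
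\[
V(F,\tilde m)=\sum_lV(A_lf^l,\tilde m)\ge\sum_{x,l}\pair{\kappa^l_{z_x}}{A_lf^l}\ge\sum_{x,l}a_l(x)h^l(z_x)-O(\epsilon).
\]
By \eqref{eq:fm}, there is $h\in\bar{\mathcal N}_{\T[F]}$ with $\int h\,d\tilde m\ge V(F,\tilde m)-\epsilon$. Let $k^\epsilon$ be a channel with outputs in $\Y_L$ that satisfies \eqref{eq:free} for $(F,h)$. Using \eqref{eq:local} again,
\[
\sum_{x,l}a_l(x)\pair{k^\epsilon_{z_x}}{f^l}\ge\sum_x\pair{k^\epsilon_{z_x}}{F}-O(\epsilon)\ge\sum_{x,l}a_l(x)h^l(z_x)-O(\epsilon).
\]
By \eqref{eq:compact}, there is a sequence $\epsilon\to0$ along which $k^\epsilon_{z_x}$ converges to some $\kappa_x\in K_\Y(x)$, for each $x\in S$. Define $\kappa_x$ arbitrarily outside $S$. The last display yields \eqref{eq:weights}. Moreover, for $c_x\ge0$ and $g\in\Lb^{\Y_L}$,
\[
\sum_xc_x\pair{k^\epsilon_{z_x}}{g}\le V\Big(g,\sum_xc_x\delta_{z_x}\Big),
\]
and continuity of $\T[g]$ gives (a) in the limit.
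\end{proof}

\subsection{Proof of the characterization of filters}

\begin{proof}[Proof of Theorem \ref{th:filter}]
By \eqref{eq:rules}, (ii) implies (i). Assume (i). The subsets of $\mathfrak K_\Y$ described in Lemma \ref{lm:merge} are closed and nonempty, and they decrease as $S$ and $L$ increase. By compactness they have a common point. Applying Lemma \ref{lm:borel} to it, we obtain a channel $\kappa$ such that
\begin{equation}\label{eq:both}
\int\pair{\kappa_x}{g}\,\mu(dx)\le\T[g](\mu)\qquad\text{and}\qquad
\int\pair{\kappa_x}{f^l}\,\mu(dx)\ge\int h^l\,d\mu
\end{equation}
for all $\mu\in\PP_1(\X)$, all $L$ and $l$, and all $g\in\Lb^{\Y_L}$.

Let $g\in\Lb^I$ with $I$ finite. Martingale convergence, the first inequality in \eqref{eq:both}, and (T1) give
\[
B_\kappa[g](\mu)=\lim_{L\to\infty}\E\max_i\E[g_i(X')|Y_1,\dots,Y_L]
=\lim_{L\to\infty}\max_{\pi:\Y_L\to I}\int\pair{\kappa_x}{g_\pi}\,\mu(dx)\le\T[g](\mu).
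\]
The second inequality, with the rule $\pi(y)=y_l$, gives $B_\kappa[f^l]\ge\ell_{h^l}$. By \eqref{eq:enum} and \eqref{eq:L1}, $B_\kappa=\T$ on $\CC$.

Thus $\tau_\mu$ and the law of the posterior have the same integrals on $\CC-\CC$. This space contains the constants and generates the Borel $\sigma$-algebra of $\PP(\X)$. It is a vector lattice, because $(\phi-\psi)^+=\max(\phi,\psi)-\psi$. By the monotone class theorem, the two laws are equal.
\end{proof}

\section{Necessity of the assumptions}

\subsection{Kernels with a continuous component}

In this section there is a single weakly continuous kernel $P$. Adapting the terminology of \citet{mt}, we call a family of measures $0\le\gamma_x\le P(\cdot|x)$ a \emph{continuous component} of $P$ if $x\mapsto\gamma_x$ is continuous in total variation. The following construction generalizes Example \ref{ex:two}.

\begin{proposition}\label{prop:counter}
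Suppose that $P$ has a nonzero continuous component and is not identically equal to one Dirac measure. Then there is a weakly continuous map $\mu\mapsto\tau_\mu$, with barycenter $\mu P$, such that $\T\phi(\mu):=\int\phi\,d\tau_\mu$ satisfies {\rm(T1)--(T4)} but is not a POMDP operator.
\end{proposition}

\begin{proof}
Step 1. Choose $x_0$ with $\gamma_{x_0}\ne0$. Choose $x_1\ne x_0$ such that $P(\cdot|x_0)$ and $P(\cdot|x_1)$ are not one and the same Dirac measure. Let $v:\X\to[0,1]$ be continuous, with $v(x_0)=0$ and $v(x_1)=1$. Define
\[
\sigma_x:=(1-v(x))\gamma_x-v(x)\gamma_{x_0},\qquad R(\mu):=\Big(\int\sigma_x\,\mu(dx)\Big)^+,\qquad D(\mu):=\mu P-R(\mu).
\]
Since $\sigma_x\le P(\cdot|x)$, the measure $D(\mu)$ is nonnegative. We reveal the next state on the part $R(\mu)$ and pool the remainder:
\begin{equation}\label{eq:tau}
\int\phi\,d\tau_\mu:=|D(\mu)|\,\phi\Big(\frac{D(\mu)}{|D(\mu)|}\Big)+\int\phi(\delta_z)\,R(\mu)(dz).
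\end{equation}
The first term is understood to be zero if $D(\mu)=0$. The barycenter of $\tau_\mu$ is $\mu P$, so (T1)--(T3) hold.

The map $x\mapsto\sigma_x$ is bounded and continuous in total variation. If $\mu_n\to\mu$ weakly, Skorokhod's representation and dominated convergence show that $R(\mu_n)\to R(\mu)$ in total variation. Hence $\tau$ is weakly continuous. With $g^*:=\max_jg_j$, we have
\begin{equation}\label{eq:convex}
\T[g](\mu)=\max_j\Big\{\int g_j\,d(\mu P)+\int(g^*-g_j)\,dR(\mu)\Big\}.
\end{equation}
Since $g^*-g_j\ge0$ and taking the positive part of a measure is a convex operation, (T4) holds.

Step 2. Suppose that \eqref{eq:pomdp} holds. Taking $\phi=0$ gives $r_a\le0$. Replacing $\phi$ by large multiples of itself gives $B_{\kappa^a}\phi\le\T\phi$ for every $a$. On the segment $\mu_t:=(1-t)\delta_{x_0}+t\delta_{x_1}$, we have
\[
R(\mu_t)=(1-2t)^+\gamma_{x_0}.
\]
Let $t\ge\frac12$, and let $e\in\Lb$ have mean zero under $\mu_tP$. Then $\T|\ell_e|(\mu_t)=0$, so $\E[e(X')|Y]=0$ for each action. Consequently, $X'$ and $Y$ are independent under $\Lambda_t:=(1-t)\kappa^a_{x_0}+t\kappa^a_{x_1}$. For Borel sets $E\subset\X$ and $G\subset\Y$, the expression
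\[
\Lambda_t(E\times G)-\Lambda_t(E\times\Y)\,\Lambda_t(\X\times G)
\]
is a polynomial in $t$ that vanishes on $[\frac12,1]$. Independence therefore holds for every $t\in[0,1]$.

Now let $e\in\Lb$ have mean zero under $\mu_{1/4}P$. By \eqref{eq:tau} and \eqref{eq:pomdp},
\[
\frac12\int|e|\,d\gamma_{x_0}\le\T|\ell_e|(\mu_{1/4})\le0 .
\]
So every such $e$ vanishes at any point $z$ in the support of $\gamma_{x_0}$. This forces $\mu_{1/4}P=\delta_z$, contrary to the choice of $x_1$.
\end{proof}

\subsection{Proof of the sharp criteria}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
It suffices to show that $P$ is scattering when the stated condition holds, and has a nonzero continuous component otherwise. Case (a) is contained in (b).

(b) Suppose that $P(\{z\}|x)\ge c>0$ on a nonempty open set $O$. Then $\gamma_x:=c\,\chi(x)\delta_z$ is a nonzero continuous component, for any nonzero continuous $\chi:\X\to[0,1]$ that vanishes outside $O$.

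Conversely, suppose that $P$ is not scattering. Then there are a finite measure $\lambda$ and a nonempty open set $O$ such that $P(\cdot|x)$ shares an atom with $\lambda$ for every $x\in O$. Thus $O$ is covered by the countably many sets $\{x:P(\{z\}|x)\ge1/n\}$, where $z$ is an atom of $\lambda$ and $n\in\mathbb N$. These sets are closed by weak continuity. By Baire's theorem, one of them has an interior point, so the condition fails.

(c) If the law of $\xi$ has a nonzero absolutely continuous part, let $\gamma_x$ be the translate of that part by $b(x)$. This is a continuous component, because translation is continuous in $L^1(\mathbb R^n)$.

Otherwise, the law of $\xi$ is carried by a Borel set $Z$ of Lebesgue measure zero. For a finite measure $\lambda$, Fubini's theorem gives $\lambda(Z+w)=0$ for almost every $w$. Every nonempty open set therefore contains a point $x$ with $\lambda(Z+b(x))=0$, and for this point $P(\cdot|x)\perp\lambda$.
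\end{proof}

\begin{remark}
The duality \eqref{eq:fm} requires only lower semicontinuity, but this is not enough in Theorems \ref{th:main} and \ref{th:filter}. Take a static state in $[0,1]$, let $\lambda$ be Lebesgue measure, and use $R(\mu):=(\mu-\lambda)^+$ in \eqref{eq:tau}. For continuous $e\ge0$, the integral $\int e\,dR(\mu)$ is the supremum of $\int e\chi\,d(\mu-\lambda)$ over continuous $0\le\chi\le1$. Hence \eqref{eq:convex} is convex and lower semicontinuous. As in Step 2 above, every action of a representing POMDP would be uninformative at $\lambda$, and therefore at every $\mu\ll\lambda$. But for such $\mu\ne\lambda$, and $e(x):=x-\int z\,\mu(dz)$, we have $\T|\ell_e|(\mu)>0$.
\end{remark}

\noindent\textbf{Open Problems.} Outside the classes of Theorem \ref{th:sharp}, we have not treated kernels that neither are scattering nor have a nonzero continuous component. Also, the channels constructed in Theorem \ref{th:main} are only Borel, and the action set is countable. We do not know whether the channels can always be chosen weakly continuous in the state.

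\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lm:fan}]
By compactness it suffices to treat finitely many functions, say $k$. They map the given set onto a compact convex subset of $\mathbb R^k$. If this image misses $(-\infty,0]^k$, the two sets are strictly separated by a linear form. That form can be taken to have nonnegative coefficients and to be positive on the image, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:borel}]
Let $\Gamma$ be the closure of the graph of $\kappa$ in the Polish space $\X\times\PP(\X\times\Y)$. By \eqref{eq:compact}, the section of $\Gamma$ at $x$ is a nonempty compact subset of $K_\Y(x)$. The Arsenin--Kunugui theorem \citep[Theorem 18.18]{kechris} states that a Borel set with $\sigma$-compact sections in a product of Polish spaces has a Borel uniformization. Hence there is a Borel map $\hat\kappa$ whose graph lies in $\Gamma$. It is a channel.

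Let $g,h,\psi$ be as in the statement, and first take $\mu=\sum_ic_i\delta_{x_i}$. For each $i$, choose points $x_i^n\to x_i$ with $\kappa_{x_i^n}\to\hat\kappa_{x_i}$. Apply the assumed inequality to $\sum_ic_i\delta_{x_i^n}$ and let $n\to\infty$. This proves the inequality for $\hat\kappa$ and all finitely supported $\mu$.

For general $\mu\in\PP_1(\X)$, let $\mu_n$ be the empirical measures of an independent sample from $\mu$. Almost surely they converge to $\mu$ weakly and with their first moments, hence in $W_1$ \citep[Theorem 6.9]{villani}. The function $x\mapsto h(x)+\pair{\hat\kappa_x}{g}$ is Borel and $\mu$-integrable. By the strong law of large numbers, its integrals against $\mu_n$ converge almost surely to its integral against $\mu$. Since $\psi$ is continuous, the inequality passes to the limit.
\end{proof}

\end{document}
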